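# How Far Is the K-th Best Zero-Inventory Ordering Policy from the Best One?

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study how much the $K$-th best zero-inventory ordering policy of an $n$-period economic lot sizing problem can differ from the best one. Assume positive demands and non-speculative costs, and break ties in favour of policies closer to the best one. We prove that the two policies differ by at most $\log_2 K$ alternating exchanges of setups, and that this bound is attained for every pair of policies. If the number of setups is limited, the bound becomes $\log_2 K+\frac12\log_2\log_2 K+O(1)$, which is tight when that number is prescribed. As a consequence, the $K\ge2$ best policies with at most $R$ setups are found, unsorted and in implicit form, in $O(n\log K+K)$ expected time from the best one, and in $O(n\log n+K)$ expected time overall. With speculative costs no bound in terms of $K$ exists, because the problem can then reproduce the ranking of the paths of any acyclic network.

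**Keywords:** Economic lot sizing; Zero-inventory ordering policies; $K$ best solutions; Setup limits; Monge property.

The Economic Lot Sizing (ELS) problem of Wagner and Whitin (1958) asks for a cheapest production plan that meets known demands over $n$ periods. Some optimal plan is a zero-inventory ordering (ZIO) policy, and one can be found in $O(n\log n)$ time (see Federgruen and Tzur (1991), Wagelmans et al. (1992) and Aggarwal and Park (1993)).

Sedeño-Noda (preprint) considers the $K$ best ZIO policies. His $O(Kn^2)$ method rests on the statement that the second best policy arises from the best by an exchange in which added and deleted setups alternate. He also proposes to handle a limit of $R$ setups by going down the ranking until a policy respects the limit.

In this paper, we ask how many alternating exchanges can separate the $K$-th best policy from the best one. We have not found this question in the literature. Iterating the statement about the second best policy suggests $K-1$. For non-speculative costs the answer is $\lfloor\log_2K\rfloor$. More precisely, if an optimal policy $P$ and a policy $Q$ differ by $b$ alternating exchanges, then the earliest position that $Q$ can take in the ranking is exactly $2^b$. We also find the exact position for a prescribed number of setups, and we show that, under any limits on the setups in time windows, the number of setups in each window changes by at most $\log_2K$.

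These bounds have two algorithmic consequences. First, going down the ranking until the limit is met takes at least $2^{m-R}$ steps on every non-speculative instance whose unique optimum has $m>R$ setups. Second, the policies that respect the limit can be ranked directly in $O(n\log n+K)$ expected time. For comparison, the algorithm of Eppstein (1998) on the usual network with $R$ layers takes $O(n^2R+K)$ time, and adding Monge matrix searching gives $O(nR+K)$ expected time. We know of no better earlier bound. For $K=1$, the problem is that of a shortest path with a given number of links in a Monge network. After work of Aggarwal et al. (1994), Schieber (1998) and Wan (2024), it was solved in $O(n\log n)$ time by Chi and Lian (2026). Our algorithm extends their bound to all $K$, at constant expected cost per additional solution.

The basic step in our proofs, swapping the tails of two paths, is taken from that literature. We determine a family of swaps that can be made independently, and we count the resulting policies. The count is analogous to the one that the multiple exchange property of Greene (1973) gives for matroid bases. The decomposition into levels in Theorem 3 is a standard device of discrete convex analysis (Murota (2003)).

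Section 1 fixes the model and the notation. Section 2 proves the bounds and their sharpness. Section 3 gives the algorithm and its complexity. Section 4 treats speculative costs, for which the alternation statement itself fails. Section 5 contains our conclusions.

## 1. The ELS problem and the position of a ZIO policy.

Period $i\in\{1,\dots,n\}$ has demand $d_i>0$, and nonnegative setup cost $f_i$, unit production cost $p_i$ and unit holding cost $h_i$. Write $d_{ij}=d_i+\dots+d_j$.

A ZIO policy is determined by its set of setup periods. Thus a *policy* is a set $S\subseteq\{1,\dots,n\}$ with $1\in S$. If $i<j$ are consecutive elements of $S\cup\{n+1\}$, then $(i,j)$ is a *lot* of $S$, and its cost is

$$w(i,j)=f_i+\sum_{t=i}^{j-1}d_t\,(p_i+h_i+\dots+h_{t-1}).$$

After computing prefix sums in $O(n)$ time, each $w(i,j)$ is available in constant time. Arithmetic operations and comparisons have unit cost throughout. The cost $C(S)$ is the sum of the costs of the lots of $S$. We denote by $y_i$ the indicator of $i\in S$, and by $I_i$ the inventory at the end of period $i$.

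For $i<j<k<l$ we have

$$w(i,l)+w(j,k)-w(i,k)-w(j,l)=d_{k,l-1}\,(p_i+h_i+\dots+h_{j-1}-p_j).\tag{1}$$

The costs are *non-speculative* if $p_i+h_i\ge p_{i+1}$ for all $i<n$. In that case (1) gives the Monge inequality

$$w(i,k)+w(j,l)\le w(i,l)+w(j,k)\qquad(i<j<k<l).\tag{2}$$

**We assume non-speculative costs in Sections 2 and 3.**

The feasible policies may be restricted in two ways. A *setup limit* is a constraint

$$L\le|S|\le R,\tag{3}$$

with integers $1\le L\le R\le n$. More generally, *window constraints* impose lower and upper bounds on $|S\cap W|$ for any collection of intervals $W$ of periods.

Fix an optimal feasible policy $P$. A *ranking* lists the feasible policies by nondecreasing cost, and lists policies of equal cost by nondecreasing $|S\triangle P|$, where $\triangle$ is the symmetric difference. Remaining ties are broken arbitrarily. We write $\operatorname{pos}(Q)$ for the position of $Q$, so $\operatorname{pos}(P)=1$.

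## 2. Determining how far a policy can be from the best one.

We first split the difference between two policies into alternating exchanges.

**Definition 1.** Let $P$ and $Q$ be any two policies, and let $z_1<z_2<\cdots$ be the elements of $P\triangle Q$. The elements $z_k$ and $z_{k+1}$ are *linked* if one is in $P$, the other is in $Q$, and no element of $P\cap Q$ lies between them. A *block* is a maximal run of consecutive linked elements, possibly a single element. We denote the number of blocks by $b(P,Q)$. A *hybrid* is a policy $P\triangle X$, where $X$ is a union of blocks.

Each block is an alternating exchange: it adds and deletes setups in turn. For example, $P=\{1,3,5,9,10\}$ and $Q=\{1,2,4,6,7,9\}$ have the blocks $\{2,3,4,5,6\}$, $\{7\}$ and $\{10\}$. There are $2^{b(P,Q)}$ hybrids. If $P\triangle X$ is a hybrid, so is $Q\triangle X$, which makes the opposite choice in every block.

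**Lemma 1.** *For any policies $P,Q$ and any union of blocks $X$,*

$$C(P\triangle X)+C(Q\triangle X)\le C(P)+C(Q).$$

**Proof.** Replacing $X$ by its complement in $P\triangle Q$ interchanges the two hybrids, so we may assume $z_1\notin X$. Call $k$ a *cut* if exactly one of $z_k,z_{k+1}$ is in $X$. These two elements are then not linked.

Start with $(P',Q')=(P,Q)$ and visit the cuts from right to left. At cut $k$, let $P'$ and $Q'$ trade all their setups after period $z_k$. An element of $P\triangle Q$ changes sides once for each cut to its left, and the number of these cuts is odd exactly for the elements of $X$. Hence the final pair is $(P\triangle X,Q\triangle X)$.

It suffices to show that no step increases $C(P')+C(Q')$. When cut $k$ is visited, $P'$ and $Q'$ still agree with $P$ and $Q$ up to and including period $z_{k+1}$. There are two cases.

A) A common setup lies between $z_k$ and $z_{k+1}$. The step trades the lots that start at or after this setup, so the total cost does not change.

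B) No common setup lies between them. Then both belong to the same policy, say $Q'$. So $(z_k,z_{k+1})$ is a lot of $Q'$, and $P'$ has a lot $(i,l)$ with $i<z_k<z_{k+1}<l$. The step replaces these two lots by $(i,z_{k+1})$ and $(z_k,l)$, and only redistributes the other lots. By (2), the total cost does not increase. ∎

From now on, $P$ is the first policy of the ranking.

**Lemma 2.** *Let $Q$ be feasible, and let $X\ne P\triangle Q$ be a union of blocks such that $P\triangle X$ and $Q\triangle X$ are both feasible. Then $P\triangle X$ precedes $Q$. If $P$ is the only optimum, then $P\triangle X$ is strictly cheaper than $Q$.*

**Proof.** Optimality of $P$ gives $C(Q\triangle X)\ge C(P)$, so Lemma 1 gives $C(P\triangle X)\le C(Q)$. A tie is resolved in favour of $P\triangle X$, because $|X|<|P\triangle Q|$. Since $Q\triangle X\ne P$, both inequalities are strict when $P$ is the only optimum. ∎

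Thus, when the optimum is unique, the bounds below hold for every way of breaking ties.

**Theorem 1.** *Suppose that all policies are feasible.*

*(a) Every policy $Q$ satisfies $\operatorname{pos}(Q)\ge2^{b(P,Q)}$. In other words, the $K$-th best policy is obtained from the best one by at most $\lfloor\log_2K\rfloor$ alternating exchanges.*

*(b) For any positive demands and any two policies $P,Q$, there are non-speculative costs for which $P$ is the only optimum and $\operatorname{pos}(Q)=2^{b(P,Q)}$.*

**Proof.** (a) By Lemma 2, every hybrid other than $Q$ precedes $Q$.

(b) Set all $p_i=0$. Every nonnegative combination of the quantities $y_i$ and $I_i$ is then the cost function of a non-speculative instance. Note that $I_{s-1}=0$ if $s\in S$, and $I_{s-1}\ge d_s$ otherwise.

Let $\varepsilon=\frac12\min_i d_i$. For each linked pair $z<z'$, put $\alpha=d_{z,z'-1}$ and

$$T_{z,z'}(S)=I_{z-1}+(\alpha+\varepsilon)y_z+\varepsilon y_{z'}-\alpha-\varepsilon.$$

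Suppose $S\subseteq P\cup Q$. Then $S$ has no element strictly between $z$ and $z'$, and three cases arise:

- If $z\in S$, then $T_{z,z'}=\varepsilon y_{z'}$.
- If $z\notin S$ and $z'\in S$, then $I_{z-1}=\alpha$ and $T_{z,z'}=0$.
- If $z,z'\notin S$, then $I_{z-1}\ge\alpha+d_{z'}$ and $T_{z,z'}\ge\varepsilon$.

So $T_{z,z'}\ge0$, with equality exactly when $S$ contains just one of $z,z'$. Define

$$C_0(S)=\sum_{z<z'\text{ linked}}T_{z,z'}(S)+\sum_{s\in(P\cap Q)\setminus\{1\}}I_{s-1}+M\sum_{s\notin P\cup Q}y_s,$$

where $M$ is so large that $C_0(S)>0$ whenever $S\not\subseteq P\cup Q$. Then $C_0$ vanishes on the hybrids and is positive on all other policies. Similarly,

$$C_1(S)=\sum_{s\in P\setminus\{1\}}I_{s-1}+\sum_{s\notin P}y_s$$

vanishes at $P$ and is positive elsewhere.

Up to an additive constant, $C_0+\eta C_1$ is a non-speculative cost function for every $\eta>0$, and $P$ is its only minimizer. For small $\eta$, every hybrid is cheaper than every other policy. By Lemma 2, $Q$ is the most expensive hybrid. Hence $\operatorname{pos}(Q)=2^{b(P,Q)}$. ∎

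In particular, two policies can be the best and the second best of a non-speculative instance if and only if they differ by one block.

A block changes the number of setups by $+1$, $-1$ or $0$. Denote the numbers of blocks of these three kinds by $b_+$, $b_-$ and $b_0$. Then $|Q|-|P|=b_+-b_-$, and we obtain the next result.

**Corollary 1.** *Suppose that the unrestricted problem has a unique optimum, with $m>R$ setups. In the unrestricted ranking, every policy with at most $R$ setups has position at least $2^{m-R}$.*

**Proof.** Such a policy has $b(P,Q)\ge b_-\ge m-R$. Apply Theorem 1(a). ∎

We now rank only the policies that satisfy a setup limit. Some hybrids become infeasible, so a distant policy may appear earlier.

**Theorem 2.** *Under the setup limit (3), every feasible $Q$, with $b=b(P,Q)$, satisfies*

$$\operatorname{pos}(Q)\ \ge\ 2^{b_0}\sum_{k=\min(b_+,b_-)}^{\max(b_+,b_-)}\binom{b_++b_-}{k}\ \ge\ \binom{b}{\lfloor b/2\rfloor}.\tag{4}$$

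*If $L=R$, then for any positive demands and any two policies $P,Q$ with $R$ setups, there are non-speculative costs for which $P$ is the only optimum and the first inequality is an equality.*

**Proof.** We have $|P\triangle X|+|Q\triangle X|=|P|+|Q|$. So if $|P\triangle X|$ lies between $|P|$ and $|Q|$, then so does $|Q\triangle X|$, and both hybrids are feasible. By Lemma 2, $\operatorname{pos}(Q)$ is at least the number of these $X$.

Let $k$ be the number of $+1$ blocks inside $X$ plus the number of $-1$ blocks outside $X$. Then $|P\triangle X|=|P|+k-b_-$, which lies between $|P|$ and $|Q|$ exactly when $k$ lies between $b_-$ and $b_+$. Each $k$ arises from $2^{b_0}\binom{b_++b_-}{k}$ choices of $X$. This proves the first inequality.

The sum includes the term $k=\lfloor(b_++b_-)/2\rfloor$. The largest binomial coefficient of order $a+1$ is at most twice the largest of order $a$. This proves the second inequality.

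If $L=R$, use the costs of Theorem 1(b). The feasible policies up to $Q$ are then exactly the hybrids with $R$ setups, which are the ones just counted. ∎

Since $\binom{b}{\lfloor b/2\rfloor}\ge2^b/(2\sqrt b)$ for $b\ge1$, the policy in position $K\ge2$ has

$$b\le\log_2K+\tfrac12\log_2\log_2K+O(1).$$

The second term is needed. The policies $P=\{1,\dots,a+2\}$ and $Q=\{1\}\cup\{a+2,\dots,2a+2\}$ have $b_+=b_-=a$ and $b_0=0$. With $L=R=a+2$, the policy $Q$ can therefore take position $\binom{2a}{a}$.

Finally, we consider window constraints. Here we group the blocks so that all the resulting hybrids are feasible.

**Theorem 3.** *Under any window constraints, every feasible policy $Q$ and every interval $W$ of periods satisfy*

$$\bigl|\,|Q\cap W|-|P\cap W|\,\bigr|\le\log_2\operatorname{pos}(Q).$$

**Proof.** For $0\le t\le n$, let $\delta(t)=|Q\cap[1,t]|-|P\cap[1,t]|$. This function rises by one at the elements of $Q\setminus P$, falls by one at those of $P\setminus Q$, and is otherwise unchanged. Define the *level* of $z\in P\triangle Q$ as $\max\{\delta(z-1),\delta(z)\}$.

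Exactly $e=\max\delta-\min\delta$ levels occur. Linked elements have the same level. Hence, for each set $\Lambda$ of occurring levels, the elements with level in $\Lambda$ form a union of blocks $X_\Lambda$, and these $2^e$ sets are distinct.

Let $\chi_\lambda(t)=1$ if $\delta(t)\ge\lambda$, and $\chi_\lambda(t)=0$ otherwise. This function changes exactly at the elements of level $\lambda$, and in the same direction as $\delta$. For an interval $V=[s,t]$ it follows that

$$|(P\triangle X_\Lambda)\cap V|-|P\cap V|=\sum_{\lambda\in\Lambda}\bigl(\chi_\lambda(t)-\chi_\lambda(s-1)\bigr).$$

Every nonzero term has the sign of $\delta(t)-\delta(s-1)$, and the sum over all levels is $|Q\cap V|-|P\cap V|$. So $|(P\triangle X_\Lambda)\cap V|$ lies between $|P\cap V|$ and $|Q\cap V|$ for every $V$, and $P\triangle X_\Lambda$ is feasible. The hybrid $Q\triangle X_\Lambda$ is feasible too, since it arises from the complementary set of levels.

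Lemma 2 gives $\operatorname{pos}(Q)\ge2^e$. The left side of the claimed inequality is a difference of two values of $\delta$, so it is at most $e$. ∎

Equality holds in Theorem 1(b) with $P=\{1\}$, $Q=\{1,\dots,n\}$ and $W=[1,n]$.

## 3. A K best algorithm for a limited number of setups.

In this section, the feasible policies are those satisfying (3), and $K\ge2$. The usual network for this problem has a node $(r,j)$ for the event that the $r$-th setup occurs in period $j$. Theorem 3 allows us to keep only a narrow band of these nodes.

Let $\beta=\lfloor\log_2K\rfloor$. The *band network* has a sink and the nodes

$$(r,j),\qquad 1\le r\le R,\quad 1\le j\le n,\quad \bigl|\,r-|P\cap[1,j]|\,\bigr|\le\beta.$$

Its source is $(1,1)$. For $i<j$, an *inner arc* of cost $w(i,j)$ joins $(r,i)$ to $(r+1,j)$ whenever both are nodes. For $r\ge L$, an arc of cost $w(i,n+1)$ joins $(r,i)$ to the sink. The number of nodes other than the sink is

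$$N\le n\min\{R,\,2\beta+1\}.$$

The arcs are not stored.

**Lemma 3.** *Distinct source–sink paths of the band network represent distinct feasible policies, of the same cost as the paths. The first $K$ policies of the ranking are all represented.*

**Proof.** The first statement is immediate. If $\operatorname{pos}(Q)\le K$ and $j$ is the $r$-th setup of $Q$, then Theorem 3 with $W=[1,j]$ shows that $(r,j)$ is a node. ∎

A matrix $E$ is *Monge* if $E(x,y)+E(x',y')\le E(x,y')+E(x',y)$ whenever $x<x'$ and $y<y'$. It suffices to check adjacent rows and columns. The property is preserved by sums, by taking submatrices, by repeating rows or columns, and by adding constants to rows or columns.

We use the following published results. In (T1) and (T2), the matrix is Monge, has at most $N$ rows and $N$ columns, and each entry is available in constant time.

- **(T1)** Its row and column minima can be found in $O(N)$ time (Aggarwal et al. (1987)).
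- **(T2)** Its $k$ smallest entries can be reported in $O(N+k)$ expected time (Chan (2021)), or in $O(N+k\log N)$ deterministic time (Kravets and Park (1991)).
- **(T3)** In an acyclic network with $N$ nodes and $m$ arcs, the $K$ shortest source–sink paths and their costs can be found in $O(N+m+K)$ time. They are returned unsorted and in an implicit form, from which each path can be written out in time proportional to its number of arcs (Eppstein (1998)).
- **(T4)** For lot costs satisfying (2), a cheapest policy can be found in $O(n)$ time (Wilber (1988)), and a cheapest policy with a prescribed number of lots in $O(n\log n)$ time (Chi and Lian (2026)).

To apply (T1) and (T2), we complete $w$ to a full matrix. By (2), for all $i<j$,

$$w(1,j)+w(i,n+1)-w(1,n+1)\le w(i,j)\le w(i,n+1)+w(j-1,j)-w(j-1,n+1).$$

So a number $U$ with $|w(i,j)|\le U$ for all lots is found in $O(n)$ time. Put $M=3nU+1$ and

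$$\bar w(i,j)=\begin{cases}w(i,j)&\text{if } i<j,\\ M(i-j+1)^2&\text{if } i\ge j.\end{cases}$$

Let $F(r,j)$ be the distance from the source to $(r,j)$ in the band network, and $G(r,j)$ the distance from $(r,j)$ to the sink.

**Lemma 4.** *The matrix $\bar w$ is Monge. All labels $F$ and $G$, with a shortest path tree from the source and one to the sink, can be computed in $O(N)$ time.*

**Proof.** Consider rows $i,i+1$ and columns $j,j+1$. For $j\ge i+2$, the Monge inequality is (2). For $j=i+1$, it follows from $M\ge3U$. For $j=i$, it reads $2M\le w(i,i+1)+4M$. For $j<i$, it is the convexity of the square.

Compute $F$ by increasing $r$. Form the Monge matrix $F(r,i)+\bar w(i,j)$, whose rows are the reachable nodes of layer $r$ and whose columns are the nodes of layer $r+1$. Every path has cost at most $nU$ in absolute value. So entries with $i\ge j$ exceed all entries with $i<j$. The minimum of column $j$ is therefore $F(r+1,j)$ if it is attained with $i<j$; otherwise $(r+1,j)$ is unreachable. By (T1), the work is linear in the sizes of the two layers.

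The labels $G$ are computed in the same way by decreasing $r$, comparing each row minimum with the arc to the sink when that arc exists. ∎

Delete the nodes with an infinite label. For an inner arc $a$ from $(r,i)$ to $(r+1,j)$, the cheapest source–sink path through $a$ has cost

$$\mu(a)=F(r,i)+w(i,j)+G(r+1,j).$$

For each pair of consecutive nonempty layers, define the Monge matrix

$$E_r(i,j)=F(r,i)+\bar w(i,j)+G(r+1,j).$$

Its entries with $i<j$ are the values $\mu(a)$, which are at most $nU$. Its other entries are at least $M-2nU>nU$. All entries are at most $2nU+Mn^2$ in absolute value. The next lemma lets us search all these matrices with one call of (T2).

**Lemma 5.** *Let $E_1,\dots,E_u$ be nonempty Monge matrices with at most $N$ rows and $N$ columns in total. Suppose that their entries are available in constant time and are bounded in absolute value by a known $\Gamma>0$. After $O(N)$ preprocessing, we have constant-time access to a Monge matrix $E$ that has $E_1,\dots,E_u$ along its diagonal and whose other entries exceed $\Gamma$.*

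**Proof.** List the rows of $E_1,\dots,E_u$ in this order, and likewise the columns. For a row $x$ and a column $y$, let $\hat E_k(x,y)$ be the entry of $E_k$ in its row nearest to $x$ and its column nearest to $y$. The matrix $\hat E_k$ is $E_k$ with its border rows and columns repeated, so it is Monge.

Suppose that $x$ is a row of $E_r$ and $y$ is a column of $E_s$. For $k\notin\{r,s\}$, the value $\hat E_k(x,y)$ is a corner entry of $E_k$, and the corner depends only on how $k$ compares with $r$ and $s$. Hence $\sum_k\hat E_k(x,y)$ is available in constant time from prefix sums of the four corner entries. When $r=s$, this sum equals $E_r(x,y)+\kappa_r$, where $\kappa_r$ does not depend on $x,y$ and $|\kappa_r|\le(u-1)\Gamma$. Set

$$E(x,y)=\sum_{k=1}^u\hat E_k(x,y)-\kappa_r+(2u+1)\Gamma\,(r-s)^2.$$

The term $\kappa_r$ is constant along rows. The last term is Monge because $r$ and $s$ are nondecreasing in $x$ and $y$. If $r=s$, then $E(x,y)=E_r(x,y)$. If $r\ne s$, then $E(x,y)\ge2\Gamma$. ∎

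Only a few arcs are needed. The proof uses the description of a path by its non-tree arcs, as in Eppstein (1998).

**Lemma 6.** *Keep the two trees of Lemma 4, all arcs to the sink, and $N+K$ inner arcs of smallest $\mu$ (or all inner arcs, if there are fewer). Any $K$ shortest source–sink paths of this subnetwork are $K$ shortest paths of the band network.*

**Proof.** Assume that some arc is omitted, and let $\mu^*$ be the largest value of $\mu$ among the $N+K$ selected arcs. The tree to the sink has at most $N$ arcs, so at least $K$ selected arcs lie outside it.

For each such arc $a$, follow the tree from the source to $a$, then $a$, and then the tree to the sink. This path lies in the subnetwork and costs $\mu(a)\le\mu^*$. These paths are distinct, since $a$ is the last arc of its path outside the tree to the sink. So the subnetwork has $K$ paths of cost at most $\mu^*$, whereas every path through an omitted arc costs at least $\mu^*$. ∎

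**K Best Policies with a Setup Limit (KBSL) Algorithm;**

```
    /* Input: an optimal policy P under the limit (3) */
(1) Set β = ⌊log₂ K⌋ and list the N nodes of the band network;
(2) Compute F, G and the two shortest path trees;
(3) Delete the nodes with an infinite label;
(4) Prepare the matrix E of Lemma 5 from the matrices E_r;
(5) Select the N + K smallest entries of E (all, if there are fewer),
    and keep those that represent inner arcs;
(6) Add the two trees and the arcs to the sink;
(7) Return the K shortest source-sink paths of the resulting network;
```

**Theorem 4.** *Assume positive demands, non-speculative costs and the setup limit (3). Given an optimal feasible policy, the KBSL algorithm finds $K$ best feasible policies (or all of them, if there are fewer) in*

$$O\bigl(n\min\{R,\log K\}+K\bigr)$$

*expected time. They are returned unsorted, with their costs, in the implicit form of (T3). Including the computation of an optimal policy, the expected time is $O(n\log n+K)$. A deterministic version is slower by a factor $O(\log n)$.*

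**Proof.** The entries of $E$ that represent inner arcs are smaller than all its other entries. So line (5) selects the arcs required by Lemma 6, and correctness follows from Lemmas 3 and 6.

Lines (1)–(4) and (6) take $O(N)$ time, by Lemmas 4 and 5. Line (5) takes $O(N+K)$ expected time by (T2), or $O((N+K)\log n)$ deterministic time, since $N\le n^2$. The final network has $O(N+K)$ arcs, so line (7) takes $O(N+K)$ time by (T3). This gives the first bound.

To find $P$, compute an unrestricted optimum $P^*$ by (T4). If it satisfies (3), take $P=P^*$. Suppose that $|P^*|>R$, and let $Q$ be any feasible policy. The pair $P^*,Q$ has $b_-\ge|P^*|-R$. Applying $|P^*|-R$ of its $-1$ blocks to $P^*$ gives a policy with exactly $R$ setups. By Lemma 2 for the unrestricted problem, this policy costs at most $C(Q)$. So a cheapest policy with exactly $R$ setups is optimal, and (T4) finds one in $O(n\log n)$ time. The case $|P^*|<L$ is symmetric.

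Finally, $n\log K=O(n\log n+K)$, as one sees by treating $K\le n^2$ and $K>n^2$ separately. ∎

Sorting the output by cost takes a further $O(K\log K)$ time.

Apart from the statements on sharpness, Sections 2 and 3 use only (2) and constant-time access to $w$. Theorem 4 therefore also finds the $K$ shortest paths with $R$ links in any complete acyclic network on $n+1$ nodes with such weights, in $O(n\log n+K)$ expected time. One example is the $K$ best partitions of $n$ points on a line into $R$ consecutive clusters under the sum of squares criterion.

## 4. The effect of speculative costs.

We now drop the assumption of non-speculative costs. Consider four periods with unit demands, no holding costs, $p=(6,0,5,0)$ and $f=(0,12,0,2)$. The policies have the following costs.

| $S$ | $\{1,2\}$ | $\{1,3,4\}$ | $\{1,4\}$ | $\{1,2,4\}$ | $\{1,3\}$ | $\{1\}$ | $\{1,2,3,4\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|---|
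| $C(S)$ | 18 | 19 | 20 | 20 | 22 | 24 | 25 | 28 |

The second best policy deletes one setup and then adds two in a row. So the alternation property behind Theorem 1 of Sedeño-Noda (preprint), which is stated there without restriction on the unit costs, does not hold in general. The next result shows that the failure can be arbitrarily large.

**Theorem 5.** *Let $H$ be an acyclic network with $m\ge1$ arcs of nonnegative length, in which every node lies on a source–sink path. In $O(m)$ time we can build an ELS instance with $n=m+1$ periods, unit demands and no holding costs, together with a constant $\kappa$, with the following property. Each source–sink path of $H$, with $k$ arcs and length $\ell$, corresponds to a different policy, with $k+1$ setups and cost $\kappa+\ell$. Every other policy is more expensive than all of these.*

**Proof.** Number the nodes $1,\dots,q$ in topological order, so that $1$ is the source and $q$ is the sink. Assign the arcs to the periods $2,\dots,n$ in nondecreasing order of their tails. For $v<q$, the arcs leaving $v$ occupy a nonempty interval $V_v=[a_v,a_{v+1}-1]$, where $a_q=n+1$. Put $V_q=\{n+1\}$. For $i\ge2$, let $v(i)$ and $\ell_i$ be the head and the length of the arc of period $i$. Put $v(1)=1$, $\ell_1=0$ and $M=1+\sum_i\ell_i$.

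Define affine functions by $\varphi_q=0$ and

$$\varphi_v(x)=\varphi_{v+1}(x)+M(2a_{v+1}-1-2x)\qquad(v<q),$$

and let $\Phi=\max_v\varphi_v$. At an integer $j$, the difference $\varphi_v(j)-\varphi_{v+1}(j)$ is at least $M$ if $j<a_{v+1}$, and at most $-M$ otherwise. Hence, for $2\le j\le n+1$,

$$\Phi(j)-\varphi_v(j)=0\ \text{ if } j\in V_v,\qquad \Phi(j)-\varphi_v(j)\ge M\ \text{ if } j\notin V_v.\tag{5}$$

Also $\Phi(1)=\varphi_1(1)$. Take the nonnegative costs

$$p_i=2M\bigl(q-v(i)\bigr),\qquad f_i=\ell_i+\Phi(i)-\varphi_{v(i)}(i).$$

The slope of $\varphi_{v(i)}$ is $-p_i$, so

$$w(i,j)=f_i+p_i(j-i)=\ell_i+\bigl[\Phi(i)-\Phi(j)\bigr]+\bigl[\Phi(j)-\varphi_{v(i)}(j)\bigr].$$

Over the lots of any policy, the first brackets add up to $\kappa=\Phi(1)-\Phi(n+1)$. By (5), all the second brackets vanish exactly when $j\in V_{v(i)}$ for every lot $(i,j)$. This says that the setups after period 1 are the arcs of a source–sink path, and the cost is then $\kappa$ plus its length. Every path arises in this way, because its arcs occupy increasing periods. Every other policy costs at least $\kappa+M$. ∎

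For example, let $H$ consist of one arc of length $0$ in parallel with a path of $n-2$ arcs and total length $1$. The best policy has $2$ setups and the second best has $n-1$. So there is no bound in terms of $K$ on the number of blocks or on the change in the number of setups.

Theorem 5 also shows that the general ELS problem with at most $R$ setups contains the problem of a shortest path with at most $R-1$ arcs in an acyclic network with $n-1$ arcs. We know of no near-linear algorithm for the latter (see Kociumaka and Polak (2022) for this problem). Extending Theorem 4 to speculative costs would provide one.

The counting argument survives if the blocks are enlarged. Suppose that consecutive elements $z<z'$ of $P\triangle Q$ belong to the same policy and have no common setup between them. Let $i$ be the last setup of the other policy before $z$. Declare $z$ and $z'$ linked also when

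$$p_i+h_i+\dots+h_{z-1}<p_z.$$

**Proposition 1.** *With these enlarged blocks, Lemmas 1 and 2 and Theorem 1(a) hold for arbitrary costs. In particular, the second best policy differs from the best by one enlarged block.*

**Proof.** Inequality (2) was used only in case B) of Lemma 1. The cuts are visited from right to left, so the period $i$ in that case is the last setup before $z_k$ of the other original policy. Since $z_k$ and $z_{k+1}$ are not linked, the right side of (1), with $j=z_k$, is nonnegative. The rest of the argument is unchanged. ∎

## 5. Conclusions.

With non-speculative costs, the $K$ best ZIO policies lie within $\log_2K$ alternating exchanges of the best one, and this cannot be improved. The same fact makes it exponentially slow to reach a setup limit by going down the unrestricted ranking, and makes it possible to rank the policies under that limit in $O(n\log n+K)$ expected time. With speculative costs, the head of a ranking can be that of an arbitrary acyclic network.

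Two questions remain open. The first is whether the term $n\log K$ in Theorem 4 can be reduced to $n$ when the optimum is given. The second concerns overlapping window constraints. Theorem 3 still confines the $K$ best policies to a narrow band, but feasibility is no longer determined by the nodes of the band network, so our algorithm does not apply.

## References.

Aggarwal, A., Klawe, M. M., Moran, S., Shor, P., Wilber, R., 1987. Geometric applications of a matrix-searching algorithm. Algorithmica 2, 195-208.

Aggarwal, A., Park, J. K., 1993. Improved algorithms for economic lot size problems. Operations Research 41, 549-571.

Aggarwal, A., Schieber, B., Tokuyama, T., 1994. Finding a minimum-weight k-link path in graphs with the concave Monge property and applications. Discrete and Computational Geometry 12, 263-280.

Chan, T. M., 2021. (Near-)linear-time randomized algorithms for row minima in Monge partial matrices and related problems. Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA).

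Chi, S., Lian, J., 2026. A deterministic O(n log n) algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194.

Eppstein, D., 1998. Finding the k shortest paths. SIAM Journal on Computing 28, 652-673.

Federgruen, A., Tzur, M., 1991. A simple forward algorithm to solve general dynamic lot sizing models with n periods in O(n log n) or O(n) time. Management Science 37, 909-925.

Greene, C., 1973. A multiple exchange property for bases. Proceedings of the American Mathematical Society 39, 45-50.

Kociumaka, T., Polak, A., 2022. Bellman–Ford is optimal for shortest hop-bounded paths. arXiv:2211.07325.

Kravets, D., Park, J. K., 1991. Selection and sorting in totally monotone arrays. Mathematical Systems Theory 24, 201-220.

Murota, K., 2003. Discrete Convex Analysis. SIAM, Philadelphia.

Schieber, B., 1998. Computing a minimum weight k-link path in graphs with the concave Monge property. Journal of Algorithms 29, 204-222.

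Sedeño-Noda, A. Ranking zero-inventory ordering policies. Preprint, Universidad de La Laguna.

Wagelmans, A., van Hoesel, S., Kolen, A., 1992. Economic lot sizing: an O(n log n) algorithm that runs in linear time in the Wagner-Whitin case. Operations Research 40, S145-S156.

Wagner, H. M., Whitin, T. M., 1958. Dynamic version of the economic lot size model. Management Science 5, 89-96.

Wan, J. Z., 2024. Finding a shortest M-link path in a Monge directed acyclic graph. arXiv:2408.00227.

Wilber, R., 1988. The concave least-weight subsequence problem revisited. Journal of Algorithms 9, 418-425.
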